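# Agility Limits of Vision-based Multirotor Tracking with a Fixed Camera: a Differential Game Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how hard a target may accelerate before a multirotor with a body-fixed camera can no longer track it. The vehicle has maximum specific thrust $F>g$ and must keep the center of a spherical target within a vertical field of view of half-angle $\alpha$. The model has no drag and takes the body rates as unconstrained inputs. The bearing-angle pair and its rate are measured without noise, and the radius is only known to lie in an interval. We show that a horizontal view can be held with arbitrary accuracy up to the sharp acceleration threshold $\min\{F-g,\,F\sin\alpha\}$. The target can be reached from every initial state up to the sharp threshold $\min\{F-g,\,F\sin\alpha+g\}$. For following at a bounded distance without contact, from a suitably chosen initial position, the field of view costs nothing if and only if $F(1-\sin\alpha)\le g$. The threshold for following equals $F\sin\alpha+g$ when $F(1-\sin\alpha)\ge 15g$, and we give bounds between these two regimes.

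## I. INTRODUCTION

Tracking a moving target with an onboard camera is a basic task in aerial filming, surveillance and docking. If the target is modeled as a sphere, its image provides a bearing and a subtended angle, which determine the relative position up to the unknown radius [1], [2]. On a small multirotor the camera is usually fixed to the airframe, so the attitude must serve both to accelerate the vehicle and to keep the target in view.

Recent works handle this conflict through trajectory optimization [3], barrier functions [4], [5], predictive control [6] and virtual constraints [7]. Jacinto and Cunha [1] describe the field of view by two blind cones around the thrust axis. They prove convergence of an adaptive law for a target with constant acceleration, and then rotate the commanded attitude to restore visibility. This correction is outside their stability analysis. The coupling between visibility and closing acceleration is pointed out in [5], [6], and the actuation assumption of [5], made for a winged vehicle, is that thrust dominates gravity plus the target acceleration. These works study particular controllers. To our knowledge, the limit that applies to every controller has not been determined.

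Another line of work comes from guidance and differential games. In true proportional navigation the pursuer accelerates orthogonally to the line of sight, and regions of initial states that lead to capture are known [8], [9]. Surveillance-evasion games ask whether a target of bounded speed can leave a sensing region [10]. In the present problem the sensor restricts the direction of thrust, and gravity changes the answer.

The main contribution of this work is a set of thresholds on the target acceleration for the visibility model of [1]. Let $s=\sin\alpha$ and $\Lambda=F(1-s)/g$. Under the idealized model of Section III, we prove the following.

| Task | Threshold |
|---|---|
| Hold a horizontal reference view | $\min\{F-g,\ Fs\}$ |
| Reach the target from every state | $\min\{F-g,\ Fs+g\}$ |
| Follow from a chosen position, $\Lambda\le1$ | $F-g$ |
| Follow from a chosen position, $\Lambda>1$ | strictly between $Fs$ and $F-g$ |
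| Follow from a chosen position, $\Lambda\ge15$ | $Fs+g$ |

The extra term $g$ has a simple origin. Visibility limits the thrust along the line of sight to $Fs$, but a vehicle above the target can also fall toward it. It then cannot brake by thrust alone, and our controller brakes with the centrifugal effect of circling above the target. For $1<\Lambda<15$, the exact threshold for following remains open.

The proofs borrow control with a guide [11], Pontryagin's cancellation of the opponent's input [12], switching on falsified parameter values [13] and McGehee's scale-invariant variables [14].

Section II fixes notation and Section III defines the tasks. Section IV designs the controllers and settles holding and reaching. Section V determines when visibility lowers the threshold for following. Section VI evaluates the results for the vehicle of [1], and Section VII concludes.

## II. PRELIMINARIES

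The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $R_i(\cdot)$ is the rotation about $e_i$. We write $x\cdot y$ for the inner product, $S(x)y=x\times y$, and $\Pi_n=I-nn^\top$ for $n\in\mathbb S^2$. Gravity points along $e_3$, and $k=-e_3$ points up. The shortest rotation from $n$ to $n'$ moves any vector $f$ by at most $\|f\|\,\|n-n'\|$.

## III. PROBLEM STATEMENT

This section introduces the motion model, the measurements and the visibility constraint, followed by the tracking tasks.

### A. System Modeling

As in [1], the vehicle obeys
$$\ddot p_B=ge_3+f,\qquad f=-\frac Tm Re_3,\qquad \dot R=RS(\omega).$$
Its inputs are the thrust $T\in[0,T_{\max}]$ and a locally bounded angular velocity $\omega$. We assume $F:=T_{\max}/m>g$. The target obeys $\ddot p_T=a$, where $a$ is any measurable signal with $\|a\|\le A$. With $y=p_B-p_T$, $d=\|y\|$ and $n=y/d$,
$$\ddot y=f-gk-a. \tag{1}$$

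### B. Target Image Features and Visibility

**Assumption 1.** The target is a sphere whose constant radius $r$ lies in a known interval $[r_-,r_+]\subset(0,\infty)$. The vehicle knows $A$. It measures without noise its attitude, the bearing $b=-n$, the angle $\theta=\arcsin(r/d)$, and the rates $\dot b$ and $\dot\theta$.

The vehicle therefore knows $q:=y/r=-b/\sin\theta$ and $\dot q$. *Contact* occurs when $\|q\|=1$.

**Assumption 2.** For a given $\alpha\in[0,\pi/2]$, the motion must satisfy
$$|b\cdot Re_3|\le s:=\sin\alpha. \tag{2}$$

This is the constraint of [1], whose blind cones have angle $\varphi=\pi/2-\alpha$. It restricts $f$ to
$$U(n)=\{f:\ \|f\|\le F,\ |f\cdot n|\le s\|f\|\}.$$
The convex hull of this set is
$$\bar U(n)=\{f:\ \|f\|\le F,\ |f\cdot n|\le Fs\}. \tag{3}$$
Indeed, each slice of $\bar U(n)$ orthogonal to $n$ is a disc whose boundary consists of points of $U(n)$ of norm $F$.

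### C. Tracking Tasks

Controllers are deterministic and causal, and may have memory. Each task must be accomplished under (2) for every admissible radius, target acceleration and initial attitude.

- **Holding** the view $q^*=-b^*/\sin\theta^*$, with $\theta^*\in(0,\pi/2)$: for every $\varepsilon>0$, some controller started at $(q,\dot q)=(q^*,0)$ keeps $\|q-q^*\|\le\varepsilon$ forever.
- **Following:** for some $q(0)$ with $\dot q(0)=0$, some controller keeps $q$ bounded and avoids contact forever.
- **Reaching:** from every initial $(q,\dot q)$ with $\|q\|>1$, some controller produces contact in finite time.

**Problem 1.** Determine the suprema $A_{\rm hold}(b^*)$, $A_{\rm follow}$ and $A_{\rm reach}$ of the values $A\ge0$ for which these tasks are feasible, with $\sup\emptyset=0$.

Our upper bounds will hold even for controllers that know $r$ and the present value of $a$.

## IV. CONTROL DESIGN METHODOLOGY

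We first make the vehicle imitate a virtual vehicle that has full information and the convex input set (3). We then solve each task for the virtual vehicle.

### A. Attitude About the Line of Sight

Let $Q\in SO(3)$ solve $\dot Q=S(b\times\dot b)Q$ with $Q(0)e_1=b(0)$, so that $Qe_1=b$ at all times. Write
$$R=QR_1(\chi)R_2(\psi)R_3(\zeta),\qquad|\psi|\le\pi/2.$$
Since $\dot b$ is measured, $\omega$ can impose any continuous, piecewise linear evolution of the three angles. Moreover, $b\cdot Re_3=\sin\psi$, so (2) reads $|\psi|\le\alpha$. Linear interpolation of the angles therefore reaches any admissible thrust direction, arbitrarily fast, without violating (2). The angle $\zeta$ does not affect the thrust. We steer it to zero, which centers the target horizontally as in [1].

### B. Virtual Guide and Radius Estimate

Fix $\hat A>A$ and set
$$\eta=\frac{\hat A-A}{F+g+A},\qquad N=\left\lceil\frac{\ln(r_+/r_-)}{\ln(1+\eta)}\right\rceil.$$
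The *guide* is the simulated system
$$\hat r\ddot z=\hat f-gk-\hat a,\qquad \hat f\in\bar U(z/\|z\|),\qquad\|\hat a\|\le\hat A. \tag{4}$$
The signals $\hat a$ and $\hat r\in[r_-,r_+]$ are piecewise constant, and $\hat r$ is nonincreasing with at most $N$ jumps. A *guide law* selects $\hat f$ from their past and present values.

The controller starts with $\hat r=r_+$ and uses a sampling period $h<1$. On $[t_j,t_{j+1})$, with $\xi_j=\dot q(t_j)-\dot z(t_j)$, it acts as follows.

1. Choose $f_j\in U(n(t_j))$ of norm $F$ that minimizes $\xi_j\cdot f$ over $\bar U(n(t_j))$. Apply $T=T_{\max}$. In time $h^2$, move the three angles to values that produce $f_j$ in the frame $Q(t_j)$, and then keep them constant.
2. Run the guide with $\hat a=\hat a_j:=-\hat A\xi_j/\|\xi_j\|$, or with $\hat a_j=0$ if $\xi_j=0$.
3. At $t_{j+1}$, compute
$$\tilde a_j=\frac1h\left[\int_{t_j}^{t_{j+1}}(f-gk)\,dt-\hat r\big(\dot q(t_{j+1})-\dot q(t_j)\big)\right].$$
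If $\|\tilde a_j\|>\hat A$, divide $\hat r$ by $1+\eta$.

A *reset* sets $(z,\dot z)=(q,\dot q)$, retains $\hat r$ and begins a new sampling period.

**Lemma 1.** The estimate satisfies $\hat r\ge r$ and jumps at most $N$ times in total. Given $t_*,V_*,\varepsilon>0$, there is $h>0$ with the following property for every guide law. After a reset with $\|\dot q\|\le V_*$, constraint (2) holds, $\omega$ is uniformly bounded, and
$$\|q-z\|+\|\dot q-\dot z\|\le\varepsilon$$
for a time $t_*$, as long as $\|z\|\ge1/2$ and there is no contact.

*Proof.* By (1), $\tilde a_j$ is the mean of $a-(\hat r/r-1)\ddot y$ over the period. If $r\le\hat r\le(1+\eta)r$, its norm is at most $A+\eta(F+g+A)=\hat A$. A jump thus requires $\hat r>(1+\eta)r$, which proves the first claim.

Let $C$ denote constants independent of $h$, the target input and the guide law. On the interval considered, the accelerations and velocities of $q$ and $z$ are bounded by $C$, as are the rates of their directions. Section IV-A then gives the claims on (2) and $\omega$.

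Put $\tilde q_j=q(t_j)-z(t_j)$ and $E_j=\|\tilde q_j\|^2+\|\xi_j\|^2$. We have
$$\hat r(\xi_{j+1}-\xi_j)=\int_{t_j}^{t_{j+1}}(f-\hat f)\,dt+h(\hat a_j-\tilde a_j).$$
Outside an interval of length $h^2$, $\|f-f_j\|\le Ch$. By the rotation bound of Section II, $\hat f$ is within $C(\|\tilde q_j\|+h)$ of $\bar U(n(t_j))$. The choice of $f_j$ therefore gives
$$\int_{t_j}^{t_{j+1}}\xi_j\cdot(f-\hat f)\,dt\le Ch\|\xi_j\|(\|\tilde q_j\|+h).$$
If $\|\tilde a_j\|\le\hat A$, then also $\xi_j\cdot(\hat a_j-\tilde a_j)\le0$, and hence
$$E_{j+1}\le(1+Ch)E_j+Ch^2.$$
On the remaining periods, of which there are at most $N$, bounded accelerations give $E_{j+1}\le2E_j+Ch^2$ for small $h$. Since $E=0$ at the reset, $E_j\le Ch$ throughout. Between samples the error changes by at most $Ch$. ∎

### C. Holding a Reference View

The guide can cancel its target at $q^*$ when the ball of radius $\hat A$ about $gk$ fits inside $\bar U(b^*)$. This condition is sharp.

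**Theorem 1.** Under Assumptions 1 and 2,
$$A_{\rm hold}(b^*)=\max\big\{0,\ \min\{F-g,\ Fs-g|k\cdot b^*|\}\big\}.$$

*Proof.* Suppose holding is feasible, and let $a$ be constant. Since $y$ and $\ddot y$ are bounded, so is $\dot y$. By (1), the time average of $f$ tends to $gk+a$. Moreover, $f$ stays within $O(\varepsilon)$ of the convex set $\bar U(b^*)$. Letting $\varepsilon\to0$ gives $gk+a\in\bar U(b^*)$ whenever $\|a\|\le A$. Thus $g+A\le F$ and $g|k\cdot b^*|+A\le Fs$.

Conversely, suppose both inequalities are strict, and choose $\hat A>A$ so that they remain strict. Then $\hat f=gk+\hat a+\hat r\ddot z$ is admissible whenever $z-q^*$ and $\ddot z$ are small. From a state within a small $\varepsilon_0$ of $(q^*,0)$, the guide can therefore follow the cubic that reaches $(q^*,0)$ in unit time. By Lemma 1, the vehicle stays within $O(\varepsilon_0)$ of $q^*$ and ends within $\varepsilon_0$ of $(q^*,0)$. Reset and repeat. ∎

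### D. Guide Dynamics in Polar Coordinates

For the other two tasks, take $\hat A<\min\{F-g,\,Fs+g\}$ and define
$$L=\frac{F-\hat A}{g}>1,\qquad D=\frac{\max\{\hat A-Fs,0\}}{g}<1.$$
Write $z=\rho\nu$ with $\nu\in\mathbb S^2$. Clipping the radial component of $\hat a$ to $[-Fs,Fs]$ gives a vector $\hat a+g\delta\nu$ of norm at most $\hat A$, with $|\delta|\le D$. Hence $\hat f=\hat a+g\delta\nu+g\ell$ is admissible for every $\ell\perp\nu$ with $\|\ell\|\le L$, and (4) becomes
$$\hat r\ddot z=g(\ell-k+\delta\nu). \tag{5}$$
The new input $\ell$ is lateral, and the disturbance $\delta$ is radial.

Introduce a new time by $d\tau=\sqrt{g/(\hat r\rho)}\,dt$, denote $d/d\tau$ by a prime, and set $\sigma=-\rho'/\rho$ and $w=\nu'$. The radial and lateral parts of (5) are
$$\sigma'=\tfrac12\sigma^2-\|w\|^2+\gamma,\qquad \gamma:=k\cdot\nu-\delta\in[-2,2], \tag{6}$$
$$\Pi_\nu w'=\tfrac32\sigma w+\ell-\Pi_\nu k. \tag{7}$$
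The closing rate $\sigma$ is controlled only through gravity and the centrifugal term, as in the ball-and-beam system [15]. A jump of $\hat r$ leaves $(\rho,\nu)$ unchanged and multiplies $(\sigma,w)$ by a number in $(0,1)$.

### E. Reaching the Target

The target has two basic escapes. *Climbing* is the input $a=Ak$, which gives
$$k\cdot\ddot y\le F-g-A. \tag{8}$$
For *fleeing*, fix $A_0\in(0,A)$ and apply $a=-An(t_i)$, updating $t_i$ whenever $n\cdot n(t_i)$ falls to $A_0/A$. Updates cannot accumulate, because $d\ge r$ and speeds are locally bounded. Since $\ddot d=\|\Pi_n\dot y\|^2/d+n\cdot\ddot y$, fleeing gives
$$\ddot d\ge A_0-Fs-g\,k\cdot n. \tag{9}$$
These two escapes already determine the threshold.

**Theorem 2.** Under Assumptions 1 and 2,
$$A_{\rm reach}=\min\{F-g,\ Fs+g\},\qquad A_{\rm follow}\le A_{\rm reach}.$$

*Proof.* If $A>F-g$, climbing makes $d$ unbounded unless there is contact. There is no contact if the vehicle starts at relative rest with $k\cdot y<-r$. If $A>Fs+g$, fleeing with $A_0>Fs+g$ makes $d$ increase without bound from any state of relative rest. In both cases, neither task is feasible.

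Now let $A<\hat A<\min\{F-g,\,Fs+g\}$. Put $\mu=\min\{L-1,1\}$ and $\ell=\Pi_\nu k+\ell_0$, with $\|\ell_0\|\le\mu$. The following guide law stops as soon as $\rho=1/2$.

*Step 1: stop the line of sight.* Apply $\ell_0=-\mu w/\|w\|$. By (5),
$$\frac d{dt}\|z\times\dot z\|=-\frac{g\mu\rho}{\hat r}\le-\frac{g\mu}{2r_+},$$
so $w$ vanishes in finite time.

*Step 2: move above the target.* Skip this step if $\sigma\ge3$. Otherwise, let $\Sigma$ be the current value of $\max\{3,|\sigma|\}$. Move $\nu$ along a great circle to rest at $k$, with an angle $\phi(\tau)$ slow enough that
$$|\phi'|\le\mu/20,\qquad|\phi''|+\tfrac32\Sigma|\phi'|\le\mu.$$
By (6), $\sigma'>0$ whenever $|\sigma|\ge3$, so $\sigma\ge-\Sigma$. By (7), the motion is feasible as long as $\sigma\le3$.

If $\sigma$ reaches $3$ first, switch to $\ell_0=-\mu w/\|w\|$. While $3\le\sigma\le4$,
$$0<\sigma'\le10,\qquad\|w\|'\le6\|w\|-\mu\le-\mu/2.$$
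Thus $w$ vanishes within a $\tau$-time of $1/10$, with $\sigma$ still in $[3,4]$.

*Step 3: close in.* Now $w=0$, and either $\nu=k$ or $\sigma\ge3$. Apply $\ell_0=0$, which keeps $w=0$. In the first case, $\hat r\ddot\rho\le-g(1-D)$. In the second, $\sigma\ge3$ persists and $\rho'\le-3\rho$. In both cases $\rho$ reaches $1/2$.

If $\hat r$ jumps, restart at Step 1. In Step 2, $\rho'\le\Sigma\rho$, so the duration of an attempt in the original time is bounded on bounded sets of starting states. There are at most $N+1$ attempts, and accelerations are bounded. The total duration therefore has a bound $t_*$ independent of $\hat a$ and $\hat r$. Lemma 1 with $\varepsilon=1/4$ forces contact by time $t_*$. ∎

**Remark 1.** If $\Lambda>2$, the usual condition $F>g+A$ is thus insufficient for a wingless vehicle subject to (2). At the other extreme, a camera with $\alpha=0$ still allows every $A<\min\{F-g,g\}$.

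### F. Following Without Contact

To follow the target, the guide must approach gently and be able to retreat. We confine $\nu$ to a circle $\Gamma\subset\mathbb S^2$ with geodesic curvature $\kappa$, unit tangent $e_t$ and inward normal $e_\kappa$ tangent to the sphere. Set $w=ve_t$ and
$$\ell=\Pi_\nu k+\kappa v^2e_\kappa+ue_t. \tag{10}$$
Then (6) and (7) reduce to
$$\sigma'=\tfrac12\sigma^2-v^2+\gamma,\qquad v'=\tfrac32\sigma v+u. \tag{11}$$

Choose $\nu_0\in\Gamma$ and positive numbers $\sigma_0<\sigma_1$, $v_1$ and $K$. Define
$$\lambda=\frac{v_1}{\sigma_1-\sigma_0},\qquad M=v_1^2-\tfrac12\sigma_1^2,\qquad\sigma_2=\sqrt{\sigma_0^2+2v_1^2}.$$
The state will stay in the trapezoid
$$\mathcal R=\{(\sigma,v):\ 0\le v\le v_1,\ -\sigma_2\le\sigma\le\sigma_0+v/\lambda\}.$$
Its *slanted edge* is $v=\lambda(\sigma-\sigma_0)$ for $\sigma_0\le\sigma\le\sigma_1$. Along this edge, the guide circles faster when it closes faster. We require four conditions.

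- **(C1)** For some $\epsilon>0$ and all $|\delta|\le D$, we have $-\sigma_0^2/2+\epsilon\le\gamma\le M-\epsilon$ on $\Gamma$, and $\gamma\ge\epsilon$ at $\nu_0$.
- **(C2)** On the slanted edge, $u_e:=\lambda(\tfrac12\sigma^2-v^2+\gamma)-\tfrac32\sigma v$ satisfies $|u_e|\le K$ for all $\gamma\in[-\sigma_0^2/2,M]$.
- **(C3)** $\tfrac32\sigma_2v_1<K$ and $v_1^3\le K\sigma_1$.
- **(C4)** The input (10) has norm at most $L$ whenever $\nu\in\Gamma$, $0\le v\le v_1$ and $|u|\le K$.

**Lemma 2.** If (C1)–(C4) hold, following is feasible, with uniformly bounded distance and angular velocity.

*Proof.* By (C1), $M>0$, so $\sigma_1<\sigma_2$ and $|\sigma|\le\sigma_2$ on $\mathcal R$. On the edge $\sigma=-\sigma_2$ we have $\sigma'\ge\epsilon$, so this edge is never crossed.

A *move* begins with a reset near a state of rest on the ray through $\nu_0$. It has two parameters, $\tau_{\rm in},\tau_{\rm out}\ge0$, and the following phases.

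0. *Align.* Bring $\nu$ to rest at $\nu_0$, within a $\tau$-time of $1$ and with $|\sigma|<\sigma_0$. Feasibility is checked at the end of the proof.
1. *Wait.* Keep $v=0$ until $\sigma=\sigma_0$. Here $\sigma'\ge\epsilon$.
2. *Spiral in.* Apply $u=u_e$ for a time $\tau_{\rm in}$. The state stays on the slanted edge, because $\sigma'\ge\epsilon$ at its lower end and $\sigma'\le-\epsilon$ at its upper end.
3. *Spin up.* Apply $u=K$ until $v=v_1$. On $\mathcal R$, $v'\ge K-\tfrac32\sigma_2v_1>0$. The slanted edge is not crossed, because $u_e\le K-\lambda\epsilon$ there.
4. *Spiral out.* Keep $v=v_1$, which is feasible by (C3). Since $\sigma'\le\tfrac12(\sigma^2-\sigma_1^2)-\epsilon$, the state enters $\{\sigma\le-\sigma_1\}$ in bounded time and stays there. After entry, continue for a time $\tau_{\rm out}$. Then continue for less than one lap, until a further arc of length $v_1^2/(2K)$ would end at $\nu_0$.
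5. *Stop circling.* Impose $v'=-K$ until $v=0$, which happens at $\nu_0$ after a time $v_1/K$. Since $\sigma'<v_1^2$ for $|\sigma|\le\sigma_1$, we have $\sigma\le-\sigma_1+v_1^3/K\le0$. The required input $u=-K-\tfrac32\sigma v$ therefore lies in $[-K,0]$.
6. *Wait.* Keep $v=0$ until $\sigma=0$. The guide is now at rest on the ray through $\nu_0$.

If $\hat r$ jumps during phases 1–6, we call the move *interrupted* and resume at phase 3. This is legitimate because $\mathcal R$ is convex and contains the origin, so a jump keeps the state in $\mathcal R$.

Apart from $\tau_{\rm in}$ and $\tau_{\rm out}$, one pass through the phases lasts at most a constant $\tau_c$, independent of these parameters and of $\rho$. Set $\tau_*=(\sigma_2\tau_c+2)/\sigma_0$, and recall that $(\ln\rho)'=-\sigma$. An uninterrupted *inward* move, with $(\tau_{\rm in},\tau_{\rm out})=(\tau_*,0)$, lowers $\ln\rho$ by at least $2$. An uninterrupted *outward* move, with $(0,\tau_*)$, raises it by at least $2$. During either move, interrupted or not, $\ln\rho$ varies by at most $B-1$, where
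$$B=1+\sigma_2(N+1)(\tau_c+\tau_*).$$

Let $\rho^*=2e^{(N+2)B}$ and $X=\ln(\|q\|/\rho^*)$. Start at rest at $q=\rho^*\nu_0$. Repeatedly perform an inward move if $X\ge0$, and an outward move otherwise. Suppose each move is imitated with an error of at most $\varepsilon_0$, small enough that $|\ln\|q\|-\ln\rho|\le1$. An uninterrupted move then replaces $|X|$ by at most $\max\{|X|,B\}$. Each of the at most $N$ interrupted moves adds at most $B$ to it. Hence $|X|\le(N+2)B$ at all times. The distance stays in a fixed compact interval, with $\|q\|\ge2$.

It remains to fix phase 0 and $h$ for this interval of distances. Each move starts within $\varepsilon_0$ of a state of rest on the ray. Steer $\nu$ to rest at $\nu_0$ along a cubic in a local chart, in a fixed original time $t_0$. Then $\dot\nu$ and $\ddot\nu$ are $O(\varepsilon_0)$, and
$$\ell=\Pi_\nu k+\frac{\hat r}g\big(\rho\,\Pi_\nu\ddot\nu+2\dot\rho\dot\nu\big),\qquad|\dot\rho|\le\varepsilon_0+O(t_0).$$
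Choosing first $t_0$ and then $\varepsilon_0$ small gives $\|\ell\|<L$ and the requirements of phase 0, whether or not $\hat r$ jumps. All moves now last between $t_0$ and a fixed $t_*$. Lemma 1 supplies one period $h$ that achieves the tolerance $\varepsilon_0$, and induction over the moves completes the proof. ∎

Two choices of $\Gamma$ give explicit guarantees. For $0<c<1$, define
$$\Phi(c)=c+\sqrt{31c^2+\frac{(1+\frac32c^2)^2}{1-c^2}}. \tag{12}$$
This function increases from $1$ to $\infty$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\Lambda=F(1-s)/g$.

(a) If $0<c<1$ and $\Lambda\ge\Phi(c)$, then $A_{\rm follow}\ge Fs+cg$.

(b) If $\Lambda\ge15$, then $A_{\rm follow}=Fs+g$.

*Proof.* (a) Take $A<\hat A<Fs+cg$, so that $D<c$ and $L>\Phi(c)-c>1$. Let $\Gamma$ be the horizontal circle $k\cdot\nu=c$, with any $\nu_0\in\Gamma$, and set
$$\sigma_1^2=c,\qquad v_1^2=\tfrac52c,\qquad K^2=31c^2.$$
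Then $M=2c$, and (C1) holds with $\epsilon=c-D$. In the limiting case $\sigma_0=0$, we have $u_e=\sqrt{5/2}\,(\gamma-\tfrac72\sigma^2)$ and
$$u_e^2\le\tfrac{245}8c^2,\qquad\big(\tfrac32\sigma_2v_1\big)^2=\tfrac{225}8c^2,\qquad(v_1^3/\sigma_1)^2=\tfrac{125}8c^2.$$
All three are strictly below $K^2$, so (C2) and (C3) hold for small $\sigma_0>0$. Finally, $\kappa=c/\sqrt{1-c^2}$ and $\Pi_\nu k=\sqrt{1-c^2}\,e_\kappa$. Thus (10) has norm at most $\Phi(c)-c$, which gives (C4).

(b) Take $A<\hat A<Fs+g$, so that $D<1$ and $L>14$. Let $\Gamma$ be a circle of angular radius $30^\circ$ passing through $\nu_0=k$. Then $\kappa=\sqrt3$ and $\tfrac12\le k\cdot\nu\le1$. Set
$$\sigma_0=1,\qquad\sigma_1=v_1=2,\qquad K=11,$$
so that $\lambda=M=2$ and $\sigma_2=3$. Condition (C1) holds with $\epsilon=1-D$. For $\sigma\in[1,2]$ and $\gamma\in[-\tfrac12,2]$,
$$u_e=-10\sigma^2+19\sigma-8+2\gamma\in[-11,5],$$
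which gives (C2). Condition (C3) reads $9<11$ and $8\le22$. For (C4), $\|\ell\|\le1+\sqrt{48+121}=14$.

Lemma 2 gives both lower bounds, and Theorem 2 gives the upper bound in (b). ∎

**Remark 2.** For $\beta>1$, the scaling $q(t)\mapsto\beta^2q(t/\beta)$ preserves accelerations and divides $\omega$ by $\beta$. Theorem 3 therefore remains true under any positive limit on $\|\omega\|$, at the price of a larger following distance. The constant $15$ has not been optimized.

## V. COST OF THE VISIBILITY CONSTRAINT

Without a visibility constraint, that is, for $s=1$, all three thresholds equal $F-g$. By Theorem 2, reaching keeps this value up to $\Lambda=2$. Following loses it earlier, because the target can combine its two escapes. When $A$ is close to $F-g$, the threat of a climb forces the vehicle to settle at relative rest, which is impossible if $A>Fs$.

**Theorem 4.** Under Assumptions 1 and 2, $A_{\rm follow}=F-g$ if and only if $\Lambda\le1$. If $\Lambda>1$, then $Fs<A_{\rm follow}<F-g$.

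*Proof.* If $\Lambda\le1$, then $Fs\ge F-g$. Theorem 1 with a horizontal $b^*$ gives $A_{\rm follow}\ge F-g$, and Theorem 2 gives equality.

Let $\Lambda>1$. Theorem 3(a) gives $A_{\rm follow}>Fs$. For the upper bound, fix
$$Fs<A_0<A_1<F-g,\qquad c=\frac{A_0-Fs}{2g}.$$
Suppose that following is feasible for $A=F-g-\mu>A_1$ with arbitrarily small $\mu>0$. For each such $\mu$, fix a successful controller and a radius. A *history* is an admissible target input on a finite interval, and a *continuation* is any admissible extension of it.

*Step 1: a common bound.* Some history ends with $\dot d\ge0$, at a distance $d_0$, and has no continuation that reaches $2d_0$. Otherwise we could start from the empty history and repeatedly extend it to the first doubling of the distance, where again $\dot d\ge0$. This would produce one input with unbounded $d$. Rescale length and time, preserving accelerations, so that $d_0=1$. Every continuation now satisfies $\|y\|\le2$ and $\|\ddot y\|\le2F$, and hence $\|\dot y\|\le4+F$.

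*Step 2: the vehicle must rise.* Let the target flee. By (9), $\ddot d\ge gc$ while $k\cdot n\le c$. Since $d\le2$, there is a first time at which $k\cdot n\ge c$, and $d\ge1$ at that time. Take it as time zero. The height $H=k\cdot y$ then satisfies $H(0)\ge c$.

*Step 3: the threat of a climb.* Let $V$ be the relative velocity at any instant of any continuation. If the target climbs from that instant, (8) gives $-4\le t\,k\cdot V+\mu t^2/2$ for all $t>0$. Therefore
$$k\cdot V\ge-\sqrt{8\mu}. \tag{13}$$
This bound also applies during the climb. The displacement $\Delta$ after climbing for a time $t$ thus satisfies $\|\Delta\|\le4$ and $k\cdot\Delta\ge-t\sqrt{8\mu}$.

The vector $\bar u=2(\Delta-tV)/t^2$ is a weighted mean of $\ddot y=f-(F-\mu)k$. Hence $\|\bar u+(F-\mu)k\|\le F$, and
$$\|\bar u\|^2\le2F\mu-2(F-\mu)\,k\cdot\bar u\le2F\mu+\frac{4F}t\big(k\cdot V+\sqrt{8\mu}\big).$$
Since $V=\Delta/t-t\bar u/2$, we obtain, for all $t>0$,
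$$\|V\|\le\frac4t+\sqrt{Ft\big(k\cdot V+\sqrt{8\mu}+\mu t/2\big)}. \tag{14}$$

*Step 4: passage to the limit.* Choose finitely many vectors $a_i$ of norm at most $A_1$ whose convex hull contains the ball of radius $A_0$ about the origin. From time zero, let the target apply them cyclically, each for unit time. This input does not depend on $\mu$. Along a sequence $\mu\to0$, the motions converge locally in $C^1$ to a limit $y$, and their accelerations converge weakly-*.

By (13), the limit satisfies $\dot H\ge0$, so $c\le H\le\|y\|\le2$. Since $\dot H$ is Lipschitz and integrable, it tends to zero by Barbalat's lemma. Then (14) gives $\limsup\|\dot y\|\le4/t$ for every $t>0$, so $\dot y\to0$.

Because $\|y\|\ge c$, the directions $n$ converge locally uniformly as $\mu\to0$. The thrust constraint therefore passes to the limit:
$$|n\cdot(\ddot y+gk+a)|\le Fs\quad\text{almost everywhere.} \tag{15}$$
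Choose a sequence of cycles, with starting times tending to infinity, along which $n$ converges to some $n_\infty$. The convergence is uniform over these cycles, since $\dot y\to0$. Integrate (15) over the interval on which $a=a_i$. As $\ddot y$ is bounded and its integral tends to zero,
$$|n_\infty\cdot(gk+a_i)|\le Fs\qquad\text{for every }i.$$
A ball of radius $A_0$ thus fits in a slab of half-width $Fs<A_0$, which is a contradiction. ∎

**Remark 3.** For $1<\Lambda\le2$, the three tasks have distinct thresholds, $A_{\rm hold}(b^*)<A_{\rm follow}<A_{\rm reach}$. The loss for following begins slowly. Since $\Phi(c)=1+c+O(c^2)$, Theorem 3(a) gives $F-g-A_{\rm follow}=O\big(g(\Lambda-1)^2\big)$ as $\Lambda\downarrow1$.

## VI. NUMERICAL EXAMPLE

The vehicle simulated in [1] has $F=34\ \mathrm{m/s^2}$ and $\alpha=15^\circ$. With $g=9.8\ \mathrm{m/s^2}$, we find $\Lambda\approx2.571$, which exceeds $\Phi(1/3)\approx2.564$.

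For comparison, an exact equilibrium against a constant acceleration, as sought in [1], requires $gk+a\in U(b^*)$. For a horizontal reference and $s<1$, this holds for all $\|a\|\le A$ exactly when $A\le\min\{gs,F-g\}$, because $gs$ is the distance from $gk$ to the excluded cones. Evaluating the formulas gives the following values.

| Task | Threshold ($\mathrm{m/s^2}$) |
|---|---|
| Exact equilibrium at a horizontal view | 2.54 |
| Holding a horizontal view | 8.80 |
| Following | between 12.06 and 18.60 |
| Reaching | 18.60 |
| Any task without the visibility constraint | 24.20 |

For this thrust, the camera stops limiting reaching at $\alpha=\arcsin(1-2g/F)\approx25.1^\circ$. It stops limiting following at $\alpha=\arcsin(1-g/F)\approx45.4^\circ$.

## VII. CONCLUSION

This work determined the target accelerations up to which a multirotor with a fixed camera can hold a view or reach a target, in a drag-free model with noise-free bearing-angle measurements and unconstrained body rates. For following from a chosen initial position, it showed that the field of view costs nothing exactly when $\sin\alpha\ge1-g/F$, and that flying above the target is worth exactly one additional $g$ when $\Lambda\ge15$. None of these exact values depends on the width of the interval known to contain the radius. The controllers use full thrust and fast rolls about the line of sight, and they serve to establish the limits. Smoother designs, the effect of noise and the value of $A_{\rm follow}$ for $1<\Lambda<15$ are left for future work.
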